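# Above an explicit strength, short-term plasticity permanently traps the mean-field dynamics of graded Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graded-response Hopfield networks with short-term associative plasticity, taking the limit of many neurons before the limit of long times. Numerical work suggests that, above the storage capacity, the overlap with a cued memory decays to zero unless the plasticity strength $k$ exceeds a critical value. We prove that this decay cannot occur when the quiescent state is unstable and $k$ exceeds an explicit threshold $k_*$, which makes single neurons bistable. Under these two conditions, for every plasticity timescale and every cue corrupted by Gaussian noise, almost every neuron eventually keeps a fixed sign, the overlap stays bounded away from zero, and the trajectory approaches a compact set of fixed points. For the model and gain used in the numerical work, $k_*<0.19$ at every load above $0.138$, whereas the reported critical value is about $0.8$. No static self-coupling is needed. Under the same two conditions the theorem also holds for Sherrington–Kirkpatrick couplings, where it establishes strong ergodicity breaking for a continuous zero-temperature dynamics. The main step bounds the rate of sign changes by the rate of energy dissipation, although a slowly moving graded neuron dissipates almost nothing itself. We do not obtain a numerical value for the surviving overlap.

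## I. Introduction

A Hopfield network recalls a stored pattern by descending an energy landscape [2]. When too many patterns are stored, the equilibrium retrieval states disappear [3,4]. A network started near a pattern still approaches it for a while, and then drifts slowly away [5].

Del Gaudio, Ghimenti and Ganguli [1] added to this network the fast Hebbian synapses of Refs. [6,7]. These synapses lower the energy around recently visited states, which the authors compare to a trampoline. Integrating the dynamical mean-field theory (DMFT) numerically, they reported two regimes above capacity. For weak plasticity, the overlap with the target decays to zero. Beyond a critical strength it reaches a plateau, a regime they call *plastic retrieval*. Hara and Kabashima [8] studied the resulting basins of attraction in discrete time.

These conclusions rest on finite time windows, in which a plateau is hard to tell from a slow decay. The same difficulty is central to the theory of glasses. In the *weak ergodicity breaking* scenario, a quenched system eventually decorrelates from each of its earlier states [9]. This has been proved for the spherical two-spin model [10]. For other mean-field models, numerical evidence points instead to *strong ergodicity breaking*, in which some correlation survives forever [11–13]. Remanence has also long been studied for binary neurons and spins [14,15]. We know of no published proof of strong ergodicity breaking for the continuous dynamics of a fully connected spin glass started independently of its couplings.

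Does the trampoline hold forever, and how strong must it be? We answer the first question and bound the second. If the quiescent state is unstable and the plasticity exceeds an explicit threshold, the mean-field dynamics is trapped for all times near fixed points with positive overlap. The result is not perturbative, and it covers much of the region assigned to forgetting in Ref. [1].

For discrete spins, one shows that flips stop by charging each flip to the energy [16]. This argument fails for graded neurons. A neuron that changes sign over a time $\tau$ dissipates only about $1/\tau$, and the rest of the network can keep moving along soft directions. Our proof has three parts.

1. Despite the frustration, the DMFT is monotone: its correlations and responses are nonnegative.
2. A small set of moving neurons perturbs the network as if each of them had its own private bath. A slow sign change therefore dissipates energy in that bath.
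3. Monotonicity turns the freezing of signs into a permanent overlap with the target.

Section II defines the model and states the theorem. Section III describes the monotone structure of the DMFT. Section IV proves the theorem, and Sec. V discusses what remains open. The supporting estimates are proved in the Appendices.

## II. Model and dynamics

The potentials $x_i$ of $N$ neurons and the plastic couplings $A_{ij}$ obey

$$
\dot x_i=-x_i+\sum_j (J_{ij}+A_{ij})\phi(x_j),\qquad
p\dot A_{ij}=-A_{ij}+\frac kN\phi(x_i)\phi(x_j). \tag{1}
$$

Here $\phi(x)=\tanh\gamma x$, with $\gamma,p>0$ and $k\ge0$. The static matrix is symmetric, with diagonal $J_{ii}=g\ge0$. We treat two choices for its off-diagonal entries, labeled by $h\in\{0,1\}$.

- **Hebbian couplings ($h=1$).** $J_{ij}=N^{-1}\sum_{l=1}^P\xi_i^l\xi_j^l$, with independent uniform signs $\xi_i^l$ and $P/N\to\alpha>0$. The target is $\xi=\xi^1$.
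- **Sherrington–Kirkpatrick couplings ($h=0$).** The $J_{ij}$ with $i<j$ are independent $\mathcal N(0,\alpha/N)$ variables, and $\xi$ is an independent vector of uniform signs.

The model of Ref. [1] has $h=1$ and $g=\alpha$. As there, we start from

$$
A(0)=0,\qquad x_i(0)=\beta\xi_i+\nu z_i,
$$

with $\beta>0$, $\nu\ge0$ and independent standard Gaussians $z_i$.

As $N\to\infty$ at fixed times, the population is described by an effective neuron $x_t$, constructed in Sec. III A. We write $\phi_t=\phi(x_t)$ and

$$
m(t)=\mathbb E[\xi\phi_t],\qquad C_\phi(t,s)=\mathbb E[\phi_t\phi_s],\qquad q(t)=C_\phi(t,t).
$$

Set $\mu=h+2\sqrt\alpha$ and $\hat q=\gamma\mu/(1+\gamma\mu)$.

**Theorem.** *Assume that*

$$
\gamma(g+\mu)>1\qquad\text{and}\qquad \gamma(g+k\hat q)>1. \tag{2}
$$

*Then the following hold in the mean-field limit, for every $p>0$, $\beta>0$ and $\nu\ge0$.*

1. *There is $\delta>0$ such that, almost surely, $|x_t|>\delta/2$ for all large $t$. In particular, $\sigma=\lim_{t\to\infty}\operatorname{sign}x_t$ exists.*
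2. *We have $\inf_{t\ge0}m(t)>0$, and $\inf_{t\ge0}C_\phi(t,s)>0$ for every $s\ge0$.*
3. *The trajectory $\{x_t\}$ is relatively compact in $L^2$. Each of its limit points as $t\to\infty$ is a fixed point of the mean-field dynamics, with sign $\sigma$ and positive overlap.*

For the model of Ref. [1], the first condition in Eq. (2) reads $\gamma(1+\sqrt\alpha)^2>1$. It says that the network is outside the paramagnetic phase. The second condition reads

$$
k>k_*=\Big(\frac1\gamma-\alpha\Big)\Big(1+\frac1{\gamma(1+2\sqrt\alpha)}\Big). \tag{3}
$$

At the gain $\gamma=3.4$ of Ref. [1], we have $k_*<0.19$ for all $\alpha\ge0.138$, and $k_*<0.11$ at $\alpha=0.2$. The value $k\approx0.8$ reported there therefore cannot mark the onset of a nonzero long-time overlap in the DMFT.

From now on we assume Eq. (2). The letters $c,C$ denote positive constants that depend only on the parameters of the model and may change from line to line.

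## III. Monotone structure of the mean-field dynamics

### A. Dynamical mean-field theory

Let $\xi$ be a uniform sign and let $z,\omega_1,\omega_2,\dots$ be standard Gaussians, all independent. Let $\mathcal H$ be the space of square-integrable functions of these variables that are odd under their simultaneous reversal. Its inner product is $\langle u,v\rangle=\mathbb E[uv]$.

Choose an orthonormal basis $(e_n)$ in which $e_n$ is a bounded Lipschitz function of $\xi,z,\omega_1,\dots,\omega_{n-1}$. To obtain one, apply Gram–Schmidt to a total family of odd bounded Lipschitz functions of finitely many variables, inserting functions of $z$ alone whenever the ordering requires it. Define an isometry $G$ by $Ge_n=\omega_n$. The variables $Gv$ are jointly Gaussian and independent of $(\xi,z)$.

The static couplings become the bounded self-adjoint operator

$$
\mathcal J=g+\sqrt\alpha\,(G+G^*)+h\,(GG^*+\xi\otimes\xi),
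$$

and the mean-field dynamics is

$$
\dot x_t=-x_t+(\mathcal J+A_t)\phi_t,\qquad p\dot A_t=-A_t+k\,\phi_t\otimes\phi_t, \tag{4}
$$

with $x_0=\beta\xi+\nu z$ and $A_0=0$. This representation is related to the Gaussian expansion of Ref. [17] and to the creation operators of free probability [18]. We measure $A_t$ in the Hilbert–Schmidt norm.

**Lemma 1.** *Equation (4) has a unique global solution, and it is bounded. At any finite set of times, the empirical law of the target and the potentials in Eq. (1) converges in probability to that of Eq. (4). The function*

$$
D(t)=\|\dot x_t\|^2+\|\dot A_t\|^2+e^{-t}
$$

*is integrable and tends to zero. Moreover,*

$$
x_t=(\mathcal J+kq(t))\phi_t+\Lambda_t,\qquad \|\Lambda_t\|^2\le CD(t). \tag{5}
$$

The proof is in App. A. We always use the version of $x_t$ with absolutely continuous paths.

### B. Positive correlations and responses

Let $\mathcal K_0\subset\mathcal H$ be the smallest set with the following property. If $v_1,\dots,v_l\in\mathcal K_0$, with $l\ge0$, and $F$ is odd, $C^1$, Lipschitz and nondecreasing in each argument, then $F(\xi,z,Gv_1,\dots,Gv_l)\in\mathcal K_0$. The closure $\mathcal K$ of $\mathcal K_0$ is a convex cone. We write $u\preceq v$ when $v-u\in\mathcal K$.

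**Lemma 2.** *Elements of $\mathcal K$ have nonnegative inner products. The cone is preserved by $G$, $G^*$, $\mathcal J$ and by odd nondecreasing Lipschitz functions. The solution satisfies*

$$
0\preceq e^{-t}x_0\preceq x_t\preceq e^{\gamma t(\mathcal J+k)}x_0,\qquad 0\preceq\phi_t\preceq\gamma x_t. \tag{6}
$$

*For $u,v\in\mathcal K$ and $R>0$,*

$$
\langle u,v\rangle\le \frac{\langle\phi(u),v\rangle}{\phi'(R)}+\mathbb E\big[|uv|;\,|u|>R\big]. \tag{7}
$$

*In particular, $m\ge0$, $C_\phi\ge0$, and $\langle\phi_t,x_0\rangle>0$ for every $t$.*

For a kernel $\rho$ we write $(\rho\theta)(t)=\int_0^t\rho(t,s)\theta(s)\,ds$. Let $\zeta_t=G\phi_t$, and let $K(t,s)=(k/p)e^{-(t-s)/p}C_\phi(t,s)$ be the plastic kernel.

**Lemma 3.** *There is a locally bounded kernel $\rho\ge0$ such that $G^*\phi_t=(\rho\phi)(t)$. With $M=\sqrt\alpha\rho+K$, the effective neuron obeys*

$$
\dot x=-x+g\phi+hm\xi+\sqrt\alpha\,\zeta+h\rho\zeta+M\phi . \tag{8}
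$$

*Regard $x$ as a functional of $(\xi,x_0,\zeta)$, with $m,\rho,K$ held fixed. Its derivative $y$ along a deterministic continuous perturbation $\theta$ of $\zeta$ satisfies*

$$
\dot y=-y+g\phi'y+M(\phi'y)+\sqrt\alpha\,\theta+h\rho\theta,\qquad y_0=0,\qquad \mathbb E[\phi'y]=\rho\theta, \tag{9}
$$

*where $\phi'$ is evaluated along $x$. Thus $\theta\ge0$ implies $y\ge0$.*

Both lemmas are proved in App. B. For $h=1$ and $g=\alpha$, Eq. (8) is the DMFT of Ref. [1].

For $u\in\mathcal H$, let $\partial_u$ be the derivative along $\theta(s)=\langle u,\phi_s\rangle$. When $\|u\|=1$, this is the derivative in the Gaussian coordinate $Gu$, with all independent coordinates fixed. Gaussian integration by parts gives $\mathbb E[F\,Gu]=\mathbb E[\partial_uF]$.

### C. Activity at long times

At late times the network moves slowly, so its response can be compared with that of a network whose gains are frozen. Given a random variable $a\in[0,\gamma]$ and a number $b\in[0,g+k]$, define formal power series in $w$ by

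$$
U=\sqrt\alpha+hr+(b+\sqrt\alpha\,r)V,\qquad V=waU,\qquad r=\mathbb EV. \tag{10}
$$

Their coefficients $U_n,V_n,r_n$ are polynomials with nonnegative coefficients in $a$, $b$ and the moments of $a$. We have $V_0=r_0=0$.

For constant $a$, the series are analytic at $w=0$ by the implicit function theorem. Comparison with that case shows that $U_n$, $V_n$ and their Lipschitz constants in $a$ are at most $C^{n+1}$. It also gives

$$
|r_n(a,b)-r_n(a',b')|\le C^n\big(\mathbb E|a-a'|+|b-b'|\big). \tag{11}
$$

**Lemma 4.** *Let $I=[t_0,t_1]$ have length $\tau$. Put $a_-=\min_I\phi'(x_t)$, $q_-=\min_{I\times I}C_\phi$ and $\ell=1+p$. Then*

$$
\sum_n r_n(a_-,g+kq_-)\Big(1-\frac{n\ell}\tau\Big)_+\le\int_I\rho(t_1,s)\,ds\le \frac{q(t_1)}{q_-}.
$$

**Lemma 5.** $\liminf_{t\to\infty}q(t)>\hat q$.

The proofs are in App. C. Lemma 5 is a dynamical counterpart of Plefka's stability bound [19]: a less active network would respond more strongly than Lemma 4 allows.

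## IV. Permanent plastic retrieval

### A. The cost of a sign change

By Eq. (2), we can fix $\delta>0$ with

$$
\phi'(\delta)(g+k\hat q)>1 .
$$

At late times the interval $[-\delta,\delta]$ is unstable, and few neurons can remain in it.

**Lemma 6.** *Let $q',\delta'>0$ satisfy $\phi'(\delta')(g+kq')>1$. There are constants $c_0,C>0$, depending also on $q'$ and $\delta'$, such that*

$$
\mathbb P\big(|x_t|\le\delta'\text{ for all }t\in I\big)\le Ce^{-c_0|I|}
$$

*for every interval $I$ with $C_\phi\ge q'$ on $I\times I$.*

The proof is in App. D. From now on, $c_0$ is the constant for $(q',\delta')=(\hat q,\delta)$.

Call a time interval a *crossing* if $|x|\le\delta$ throughout it and the values of $x$ at its ends differ by at least $\delta/2$. To measure how far the network has wandered, define

$$
\chi(t)=\min\{\|u\|:\ \langle u,\phi_s\rangle\ge1\text{ for all }s\le t\}\ge1 .
$$

Suppose that $[0,t]$ is covered by $n$ intervals, on each of which all correlations are at least $c$. Summing one $\phi_s/c$ from each interval and using $C_\phi\ge0$ gives

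$$
\chi(t)\le n/c . \tag{12}
$$

In particular $\chi(t)$ is finite, because $C_\phi$ is continuous and $q>0$.

**Proposition 7.** *There is $d_0>0$ with the following property. Let $d\le d_0$, and let $I=[t_0,t_1]$ have length $\tau=c_0^{-1}\log(1/d)$. If $\int_ID\le d$ and $C_\phi\ge\hat q$ on $I\times I$, then*

$$
\mathbb P(I\text{ contains a crossing})\le C\,d\,\log\big(2\chi(t_1)\big).
$$

This is the main estimate, and it is proved in Apps. E and F. Chebyshev's inequality gives only $Cd\log(1/d)$, which need not be summable over successive intervals.

### B. Freezing of the signs

We prove part 1 of the Theorem. Fix a large time $T$. Divide $[T,\infty)$ into consecutive blocks $I_1,I_2,\dots$, chosen so that

$$
d_i:=\int_{I_i}D=e^{-c_0|I_i|}.
$$

Each right endpoint exists by continuity and monotonicity. We have $\sum_id_i\le\int_T^\infty D$. For large $T$, all $d_i$ are therefore small and all blocks have length at least one.

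Within a block, $\|x_t-x_s\|^2\le|I_i|d_i$, which is also small. Lemma 5 then gives $C_\phi\ge\hat q$ on $I_i\times I_i$.

Let $P_i$ be the probability that $|x_t|\le\delta/2$ at some time in $I_i$. On this event the neuron either stays in $[-\delta,\delta]$ for the whole block or makes a crossing. Write $\chi_i$ for the value of $\chi$ at the end of $I_i$. Lemma 6 and Proposition 7 give

$$
P_i\le Cd_i\log(2\chi_i). \tag{13}
$$

We now bound $\chi_i$ in terms of $n_i=\sum_{l<i}P_l$. Consider a run of consecutive blocks with $\sum P_l\le\epsilon$. Outside an event of probability $\epsilon$, the neuron stays on one side of $[-\delta/2,\delta/2]$ during the run. For a small fixed $\epsilon$, any two times in the run therefore satisfy

$$
C_\phi(t,s)\ge(1-\epsilon)\phi(\delta/2)^2-\epsilon\ge c. \tag{14}
$$

Split the first $i-1$ blocks greedily into maximal runs of this kind, separated by single blocks. A run together with the block after it contributes more than $\epsilon$ to $n_i$. Hence there are at most $2(n_i/\epsilon+1)$ pieces. We add $I_i$ and a fixed finite cover of $[0,T]$. Equation (12) then yields

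$$
\chi_i\le C(1+n_i).
$$

By Eq. (13), $1+n_{i+1}\le(1+Cd_i)(1+n_i)$. Since $\sum_i d_i<\infty$, we conclude that

$$
\sum_iP_i<\infty,\qquad \sup_t\chi(t)<\infty. \tag{15}
$$

The Borel–Cantelli lemma proves part 1. ∎

### C. Survival of the overlap

Frozen signs could in principle be unrelated to the cue. Monotonicity excludes this.

By Eqs. (14) and (15), there is a time $s_0$ such that $C_\phi(t,s_0)\ge c$ for all $t\ge s_0$. Suppose that $\langle\phi_{t_j},x_0\rangle\to0$ along some sequence $t_j\to\infty$. We claim that

$$
\langle\phi_{t_j},\mathcal J^nx_0\rangle\to0\qquad\text{for every }n\ge0. \tag{16}
$$

Assume this for $n$, and put $v=\mathcal J^nx_0\in\mathcal K$. Apply Eq. (7) with $u=x_{t_j}$. Its last term is at most $\|x_{t_j}\|\,\|v1_{|x_{t_j}|>R}\|$. This tends to zero as $R\to\infty$, uniformly in $j$, because $\|x_t\|$ is bounded. Thus $\langle x_{t_j},v\rangle\to0$. Equation (5) now gives

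$$
0\le\langle\phi_{t_j},\mathcal Jv\rangle\le\langle x_{t_j},v\rangle+\|\Lambda_{t_j}\|\,\|v\|\to0,
$$

which proves Eq. (16) by induction.

By Eq. (6) and dominated convergence in the exponential series,

$$
C_\phi(t_j,s_0)\le\gamma\big\langle\phi_{t_j},e^{\gamma s_0(\mathcal J+k)}x_0\big\rangle\to0 .
$$

This is a contradiction. The function $\langle\phi_t,x_0\rangle$ is positive and continuous, so

$$
\inf_t\langle\phi_t,x_0\rangle>0. \tag{17}
$$

For any $s$, we have $\langle x_s,\phi_t\rangle\ge e^{-s}\langle x_0,\phi_t\rangle$. Equation (7) with $u=x_s$, $v=\phi_t$ and large $R$ then gives $\inf_tC_\phi(t,s)>0$.

It remains to separate the target from the noise in

$$
\langle\phi_t,x_0\rangle=\beta m(t)+\nu\langle\phi_t,z\rangle .
$$

Only $\nu>0$ needs an argument. Solve Eq. (8) with $\xi=1$ and initial value $y$, and let $f_t(y)$ be the mean of $\phi_t$ over $\zeta$.

Since $M\ge0$, solutions of Eq. (8) are ordered by their initial values and inputs. Hence $f_t$ is nondecreasing. The corresponding function for $\xi=-1$ is $-f_t(-y)$, and it is at most $f_t(y)$ because $m\ge0$. Thus $\mathbb Ef_t(\nu z)\ge0$, and

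$$
m(t)=\mathbb Ef_t(\beta+\nu z)\ge\int\mathbb P(\nu z<y\le\beta+\nu z)\,df_t(y).
$$

Integration by parts gives

$$
\langle\phi_t,z\rangle=\frac1{\sqrt{2\pi}}\int e^{-(y-\beta)^2/2\nu^2}\,df_t(y).
$$

The measure $df_t$ has mass at most $2$. If $m(t_j)\to0$, the first formula shows that $df_{t_j}$ gives vanishing mass to every compact set. The second then gives $\langle\phi_{t_j},z\rangle\to0$, contradicting Eq. (17). This proves part 2. ∎

### D. Fixed points

Let $\eta_t=G(\sqrt\alpha\,\phi_t+hG^*\phi_t)$ be the Gaussian part of the input. Equation (5) reads

$$
x_t=\eta_t+\sqrt\alpha\,G^*\phi_t+(g+kq(t))\phi_t+hm(t)\xi+\Lambda_t. \tag{18}
$$

Pairing $G^*\phi_t$ with the vector that defines $\chi(t)$ gives $\int_0^t\rho(t,s)\,ds\le\chi(t)$. By Eq. (15), $|x_t-\eta_t-\Lambda_t|$ is therefore bounded by a deterministic constant.

Suppose that $\{\eta_t\}$ is not relatively compact. Then there are times $t_j\to\infty$ at which the $\eta_{t_j}$ are uniformly separated in $L^2$. Passing to a subsequence, we may assume that $\Lambda_{t_j}\to0$ almost surely.

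Sudakov's inequality [20] gives $\mathbb E\max_{j\le n}\eta_{t_j}\ge c\sqrt{\log n}$. The variances are bounded, so Gaussian concentration gives $\sup_j\eta_{t_j}=+\infty$ almost surely. By symmetry, the infimum is $-\infty$. Then $x_t$ changes sign at arbitrarily late times, contradicting part 1.

Thus $\{\eta_t\}$ is relatively compact. If $h=0$, so is $\{\phi_t\}$, and so is $\{x_t\}$ by Eq. (5).

If $h=1$, take any sequence $t_j\to\infty$ and pass to a subsequence along which $\eta$, $m$ and $q$ converge. Let $b=g+k\lim_jq(t_j)$. Substituting $G^*\phi_t=G^*\eta_t-\sqrt\alpha\,\phi_t$ in Eq. (18) shows that

$$
x_{t_j}-(b-\alpha)\phi(x_{t_j})\quad\text{converges in }L^2 .
$$

Choose $\delta'>0$ with $(b-\alpha)\phi'(\delta')<1<b\phi'(\delta')$. Since $D\to0$, the oscillation of $x$ on $[t_j,t_j+\tau]$ tends to zero in probability for each fixed $\tau$. Apply Lemma 6 on these intervals with a slightly larger $\delta'$, and then let $\tau\to\infty$. This gives $\mathbb P(|x_{t_j}|\le\delta')\to0$.

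On each of the half-lines $x>\delta'$ and $x<-\delta'$, the map $x-(b-\alpha)\phi(x)$ has slope bounded below by a positive constant. The signs converge, so $x_{t_j}$ converges in probability. Hence $\phi_{t_j}$ converges in $L^2$, and so does $x_{t_j}$ by Eq. (5).

In both cases, Eq. (5) and $\dot A_t\to0$ show that every limit point satisfies

$$
x=(\mathcal J+A)\phi(x),\qquad A=k\,\phi(x)\otimes\phi(x).
$$

Its sign is $\sigma$ by part 1, and its overlap is positive by part 2. ∎

## V. Outlook

We have shown that, under Eq. (2), the mean-field dynamics of a plastic network never loses its cue. Plasticity makes each neuron bistable, sign changes are paid for in energy, and the monotonicity of the DMFT ties the frozen signs to the target. Three questions remain open.

First, the threshold in Eq. (3) is sufficient, and we do not claim that it is necessary. The reaction of the network adds to the plastic feedback, so neurons can be bistable below $k_*$. It is possible that the overlap survives throughout the glassy phase.

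Second, our lower bound on the overlap is not explicit. It does not show that the final state is closer to the target than the cue was, and it does not locate the optimal timescale observed in Ref. [1]. We also do not prove that the limiting fixed point is unique.

Third, we take $N\to\infty$ first. The Theorem implies that a finite network keeps a positive overlap, with high probability, up to some time $T_N\to\infty$. Controlling its terminal state would require a finite-size version of Proposition 7.

## Appendix A: DMFT derivation

In this Appendix we prove Lemma 1. Deriving a DMFT from approximate message passing (AMP) and time discretization follows the strategy of Ref. [21].

Since $\|\phi_t\|\le1$, we have $\|A_t\|\le k$ and $\|x_t\|\le C$. The vector field is Lipschitz on this region, so the solution is global and unique. The same bounds hold at finite $N$ in the norm $\|v\|_N^2=N^{-1}\sum_iv_i^2$, because $\|J\|\le C$ with probability tending to one. Euler schemes therefore converge on bounded time intervals, uniformly in $N$.

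For $h=1$, let $X$ be the matrix with columns $\xi^l/\sqrt N$, $l\ge2$. Define recursively

$$
\begin{aligned}
v_n&=e_n(\xi,z,w_1,\dots,w_{n-1}),\\
u_n&=X^\top v_n-\alpha^{-1/2}\sum_{j<n}\langle e_n,\omega_j\rangle u_j,\\
\sqrt\alpha\,w_n&=Xu_n-\alpha v_n ,
\end{aligned}
$$

where $e_n$ acts coordinatewise. For $h=0$, use instead

$$
w_n=\alpha^{-1/2}(J-g)v_n-\sum_{j<n}\langle e_n,\omega_j\rangle v_j .
$$

These are AMP iterations with Lipschitz nonlinearities. Their memory terms are the Onsager corrections, since $\langle e_n,\omega_j\rangle=\mathbb E[\partial e_n/\partial\omega_j]$. Their limiting covariances are nonsingular, since the $e_n$ are orthonormal.

We use state evolution for matrices with independent entries [22, Sec. 2]. For these iterations it states that, for each fixed $n$, the empirical law of $(\xi,z,w_1,\dots,w_n)$ converges almost surely in Wasserstein-2 distance to the law of $(\xi,z,\omega_1,\dots,\omega_n)$.

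For $h=1$, the definitions give

$$
XX^\top v_n=\alpha v_n+\sqrt\alpha\,w_n+\sum_{j<n}\langle e_n,\omega_j\rangle(w_j+\sqrt\alpha\,v_j).
$$

This is the coordinatewise evaluation of $(\alpha+\sqrt\alpha G+GG^*+\sqrt\alpha G^*)e_n$. Adding the target and the diagonal shows that $Jv_n$ is the evaluation of $\mathcal Je_n$, up to an error that vanishes in $\|\cdot\|_N$. The same is immediate for $h=0$.

Say that a sequence of vectors *represents* $v\in\mathcal H$ if its distance to the evaluation of each $F\in\operatorname{span}\{e_n\}$ converges in probability to $\|v-F\|$. By density, this property is preserved by linear combinations, by $\phi$, and by applying $J$ and $\mathcal J$. It also implies convergence of inner products and of joint empirical laws. The finite Euler iterates thus represent the Euler iterates of Eq. (4). Sending the step to zero proves convergence.

The Lyapunov function of Refs. [1,6] becomes

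$$
\mathcal L=-\tfrac12\langle\phi,(\mathcal J+A)\phi\rangle+\mathbb E\int_0^{x}u\phi'(u)\,du+\frac{\|A\|^2}{4k}.
$$

It is bounded, and

$$
\dot{\mathcal L}=-\mathbb E[\phi'(x)\dot x^2]-\frac p{2k}\|\dot A\|^2 .
$$

The terms containing $A$ are absent when $k=0$. Since $\dot\phi^2\le\gamma\phi'\dot x^2$, both $\|\dot\phi\|^2$ and $\|\dot A\|^2$ are integrable.

Next, $\ddot x=-\dot x+(\mathcal J+A)\dot\phi+\dot A\phi$. Young's convolution inequality shows that $\|\dot x\|^2$ is integrable too. The second derivatives of $x$ and $A$ are bounded, so $D$ is Lipschitz and tends to zero. Finally, Eq. (5) holds with $\Lambda=-\dot x-p\dot A\phi$. ∎

## Appendix B: Positivity

*Proof of Lemma 2.* A Gaussian vector with nonnegative covariances is associated: any two square-integrable nondecreasing functions of it have nonnegative covariance [23]. Independent associated families are jointly associated [24]. Elements of $\mathcal H$ have mean zero. Induction on the depth of the construction of $\mathcal K_0$ therefore shows that its inner products are nonnegative.

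Stability under $G$ follows from the definition. So does stability under odd nondecreasing Lipschitz functions, after smoothing. Gaussian integration by parts gives

$$
G^*F(\xi,z,Gv_1,\dots,Gv_l)=\sum_{i=1}^l\mathbb E\Big[\frac{\partial F}{\partial(Gv_i)}\Big]v_i . \tag{B1}
$$

Hence $G^*$ preserves $\mathcal K$, and so does $\mathcal J$.

The function $\gamma u-\phi(u)$ is odd and nondecreasing, so $0\preceq\phi(u)\preceq\gamma u$ on $\mathcal K$. The Euler scheme with step $\Delta<\min(1,p)$ is

$$
x_{n+1}=(1-\Delta)x_n+\Delta\mathcal J\phi_n+\Delta\sum_{l<n}\frac{k\Delta}p\Big(1-\frac\Delta p\Big)^{n-1-l}\langle\phi_l,\phi_n\rangle\phi_l .
$$

By induction, the coefficients in the last sum are nonnegative with total at most $k$, and

$$
(1-\Delta)^nx_0\preceq x_n\preceq\big(1+\Delta\gamma(\mathcal J+k)\big)^nx_0 .
$$

Here we use that the right-hand side increases with $n$. Letting $\Delta\to0$ gives Eq. (6).

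Let $u^R$ be $u$ clipped to $[-R,R]$. The function $\phi(u)/\phi'(R)-u^R$ is odd and nondecreasing, which gives Eq. (7). If $\langle\phi_t,x_0\rangle$ were zero, Eq. (7) would give $\langle x_t,x_0\rangle=0$, contradicting Eq. (6). ∎

*Proof of Lemma 3.* By induction and Eq. (B1), the Euler iterate $x_n$ is a smooth function of $\xi$, $x_0$ and $\zeta_l=G\phi_l$ for $l<n$. Moreover,

$$
G^*\phi_n=\sum_{l<n}\mathbb E[\partial\phi_n/\partial\zeta_l]\,\phi_l .
$$

Differentiating the scheme shows that the quantities $\Delta^{-1}\partial x_n/\partial\zeta_l$ obey the Euler discretization of

$$
\begin{aligned}
\partial_tZ(t,s)&=\big(g\phi'(x_t)-1\big)Z(t,s)+h\rho(t,s)+\int_s^tM(t,u)\phi'(x_u)Z(u,s)\,du,\\
Z(s,s)&=\sqrt\alpha,\qquad \rho(t,s)=\mathbb E[\phi'(x_t)Z(t,s)].
\end{aligned}
$$

They are nonnegative by induction. They are also bounded by $\bar Z(t-s)$, where

$$
\bar Z'=C(\bar Z+1*\bar Z+\bar Z*\bar Z),\qquad \bar Z(0)=\sqrt\alpha,
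$$

and $*$ denotes convolution. Writing $\bar Z=\sum_nz_nt^n/n!$ gives a Catalan-type recursion, so $z_n\le C^{n+1}$. Hence $\bar Z$ is finite at all times.

The gains $\phi'(x_n)$ converge in $L^2$, and the correlations converge, uniformly on bounded intervals. Gronwall's inequality then gives convergence of the discrete derivatives to a locally bounded solution $(Z,\rho)$.

In the limit $G^*\phi=\rho\phi$, and Eq. (4) becomes Eq. (8). The function $y_t=\int_0^tZ(t,s)\theta(s)\,ds$ solves Eq. (9), which is the linearization of Eq. (8). ∎

## Appendix C: Frozen response and activity

*Proof of Lemma 4.* The upper bound follows from

$$
q_-\int_I\rho(t_1,s)\,ds\le\langle G^*\phi_{t_1},\phi_{t_1}\rangle\le q(t_1).
$$

For the lower bound, take $a=a_-$ and $b=g+kq_-$ in Eq. (10). For $u\ge t_0$, let $\theta_u(s)=(s-u)_+$, and let $y^u$ be the corresponding solution of Eq. (9). We claim that, on $I$ and for all such $u$,

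$$
\phi'y^u\ge\sum_{n\le j}V_n\theta_{u+n\ell}\qquad(j=0,1,\dots). \tag{C1}
$$

The case $j=0$ is positivity. Assume Eq. (C1) for $j$. Taking expectations gives

$$
\rho\theta_u\ge\sum_{n\le j}r_n\theta_{u+n\ell}. \tag{C2}
$$

By Jensen's inequality, delaying the convex function $\theta_u$ by an exponential time of mean $p$ gives at least $\theta_{u+p}$. Hence $K\theta_u\ge kq_-\theta_{u+p}$ on $I$. Inserting these bounds in Eq. (9) yields

$$
\dot y^u+y^u\ge\sum_{n\le j}U_n\theta_{u+n\ell+p}.
$$

Solving this inequality adds an exponential delay of mean one. Therefore $y^u\ge\sum_{n\le j}U_n\theta_{u+(n+1)\ell}$. Multiplying by $\phi'\ge a_-$ proves Eq. (C1) for $j+1$.

Now evaluate Eq. (C2) at time $t_1$ with $u=t_0$, and use $\theta_{t_0}\le\tau$. ∎

*Proof of Lemma 5.* The function $Q(q)=\gamma(1-q)(\mu+g+kq)$ is concave. By Eq. (2), it exceeds one at $0$ and at $\hat q$, and hence on $[0,\hat q]$.

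Fix $q$ in this interval, and take the constants $a=\gamma(1-q)$ and $b=g+kq$. Then $\sum_nr_n(a,b)=\infty$. Indeed, a finite sum $r>0$ would satisfy

$$
r=a\big[\sqrt\alpha(1+r^2)+(h+b)r\big]\ge Q(q)\,r>r .
$$

Suppose that $q(t_j)\to q$ with $t_j\to\infty$. On the windows $[t_j-\tau,t_j]$ with $\tau$ fixed, we have $\mathbb Ea_-\to\gamma(1-q)$ and $q_-\to q$, because $D\to0$. Jensen's inequality gives $r_n(a_-,\cdot)\ge r_n(\mathbb Ea_-,\cdot)$. By Lemma 4, we can choose $\tau$ so that

$$
\liminf_j\int_{t_j-\tau}^{t_j}\rho(t_j,s)\,ds>4 . \tag{C3}
$$

If $q>0$, this contradicts the upper bound in Lemma 4. So $q(t)$ has no limit point in $(0,\hat q]$. By continuity, it remains only to exclude $q(t)\to0$.

In that case, the integral in Eq. (C3) exceeds $4$ at all times $t\ge T$, for some $T$. Put

$$
v=\sum_{n\ge0}2^{-n}G^nx_0\in\mathcal K,\qquad F(t)=\langle\phi_t,v\rangle .
$$

The function $F$ is positive, continuous and bounded. Since $Gv\preceq2v$,

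$$
2F(t)\ge\langle G^*\phi_t,v\rangle=(\rho F)(t)\ge4\min_{[t-\tau,t]}F\qquad(t\ge T).
$$

The minimum of $F$ on any interval $[T-\tau,T']$ with $T'\ge T$ is therefore attained before $T$. Call it $F_0>0$. Iterating the inequality gives $F\ge2^{n+1}F_0$ on $[T+n\tau,\infty)$, which contradicts boundedness. ∎

## Appendix D: Instability of the central region

In this Appendix we prove Lemma 6. Let $I=[t_0,t_1]$, $u=\phi_{t_0}/\|\phi_{t_0}\|$ and $y=\partial_ux$. The perturbation $\langle u,\phi_s\rangle$ is nonnegative at all times and at least $q'$ on $I$.

Put $a'=\phi'(\delta')$ and $\bar y_t=p^{-1}\int_{t_0}^te^{-(t-s)/p}y_s\,ds$. On the event that $|x|\le\delta'$ throughout $I$, Eq. (9) gives

$$
\dot y\ge(a'g-1)y+a'kq'\bar y+\sqrt\alpha\,q',\qquad p\dot{\bar y}=y-\bar y .
$$

If $k>0$, choose $\lambda$ with $\max(0,1-a'g)<\lambda<a'kq'$. If $k=0$, take $\lambda=0$. Then $S=y+\lambda p\bar y\ge0$ satisfies $\dot S\ge c_0(S+1)$ for some $c_0>0$. On the event, therefore, $S_{t_1}\ge e^{c_0|I|}-1$.

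Now vary the coordinate $Gu$ and fix all independent coordinates. Each $x_t$ is nondecreasing in $Gu$, with derivative $y_t$. The Lebesgue integral of $y_t$ over the values of $Gu$ for which the event holds is thus at most $2\delta'$. The corresponding integral of $S_{t_1}$ is at most $2\delta'(1+\lambda p)$.

These values of $Gu$ therefore have Lebesgue measure at most $C/(e^{c_0|I|}-1)$. The Gaussian density is bounded, and the lemma follows. ∎

## Appendix E: Response to a small set of neurons

In this Appendix we show that rare neurons have nearly orthogonal effects on the network.

Fix $I=[t_0,t_1]$, and put

$$
\chi=\chi(t_1),\qquad a=\phi'(x_{t_0}),\qquad b=g+kq(t_0),\qquad W=b+\sqrt\alpha(G+G^*)+hGG^* .
$$

Use this pair $(a,b)$ in Eq. (10). Set $\Gamma_0=b$ and $\Gamma_n=\sqrt\alpha\,r_n\ge0$ for $n\ge1$. Define linear maps on $\mathcal H$ by

$$
\Psi_0f=f,\qquad Y_nf=\sum_{l=0}^nU_l\,G\Psi_{n-l}f,\qquad \Psi_{n+1}f=aY_nf .
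$$

The vector $\Psi_nf$ is the change of output after $n$ steps of linear response to a displacement $f$. We also use the seminorm

$$
|\psi|_*=\max\Big(|\langle\psi,\xi\rangle|,\ \sup_{s\le t_1}|\langle\psi,\phi_s\rangle|\Big).
$$

**Lemma 8.** *Let $f,f'\in\mathcal H$ be unit vectors that vanish outside an event of probability $\varpi$. Put $\epsilon_n=(C\chi)^{n+1}\varpi^{1/8}$. Then*

$$
\|Y_nf\|_{L^4}\le C^{n+1},\qquad |\Psi_nf|_*\le(C\chi)^n\varpi^{1/2}, \tag{E1}
$$

$$
\|W\Psi_nf-Y_nf-\Gamma_nf\|\le\epsilon_n, \tag{E2}
$$

$$
\big|\langle aY_nf,Y_lf'\rangle-\Gamma_{n+l+1}\langle f,f'\rangle\big|\le\epsilon_{n+l+1}. \tag{E3}
$$

*Proof.* For $n\ge1$, we have $\Psi_nf=\sum_{l=1}^nV_lG\Psi_{n-l}f$. Induction gives $\|\Psi_nf\|\le C^n$. The first bound in Eq. (E1) follows because each $G\psi$ is Gaussian.

Let $u$ attain the minimum that defines $\chi$. Positivity in Eq. (9) gives $|\partial_\psi\phi_s|\le|\psi|_*\,\partial_u\phi_s$ for $s\le t_1$. Since $\mathbb E\,\partial_u\phi_s=\langle Gu,\phi_s\rangle\le\chi$, we obtain

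$$
\mathbb E|\partial_\psi\phi_s|\le\chi|\psi|_*,\qquad \mathbb E|\partial_\psi V_l|\le C^l\chi|\psi|_* . \tag{E4}
$$

The second bound uses $a=\gamma(1-\phi_{t_0}^2)$. Gaussian integration by parts now gives $|V_lG\psi|_*\le C^l\chi|\psi|_*$. Starting from $|f|_*\le\varpi^{1/2}$, induction proves the second bound in Eq. (E1).

For $\psi\ne0$, let $\bar V_l$ be the average of $V_l$ over the coordinate $G\psi$. It is independent of that coordinate, so $G^*(\bar V_lG\psi)=r_l\psi$.

For a standard Gaussian $\omega$, the $L^1$ Poincaré inequality states that $\mathbb E|F(\omega)-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|F'(\omega)|$ [20]. Together with Eq. (E4) and the bound on $V_l$, it gives

$$
\mathbb E|V_l-\bar V_l|^4\le C^l\chi|\psi|_*/\|\psi\| .
$$

By Hölder's inequality,

$$
\|G^*(V_lG\psi)-r_l\psi\|\le C^l\|\psi\|^{3/4}(\chi|\psi|_*)^{1/4}.
$$

Hölder's inequality also gives $\|G^*f\|\le(3\varpi)^{1/4}$.

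Form the series $\Psi=\sum_nw^n\Psi_nf$ and $Y=\sum_nw^nY_nf$. They satisfy $\Psi=f+VG\Psi$ and $Y=UG\Psi$. We have just shown that $G^*\Psi=r\Psi$, up to an error $\epsilon_n$ in the $n$th coefficient. With errors of the same form,

$$
W\Psi=(b+\sqrt\alpha\,r)\Psi+(\sqrt\alpha+hr)G\Psi=(b+\sqrt\alpha\,r)f+UG\Psi .
$$

This is Eq. (E2).

Finally, the $L^4$ bound shows that the inner products of $f$ or $f'$ with any of $Y_jf$, $Y_jf'$, $\Psi_{j+1}f$, $\Psi_{j+1}f'$ are at most $C^{j+1}\varpi^{1/4}$ in absolute value. Using Eq. (E2) twice and the symmetry of $W$, we get

$$
\langle Y_nf,\Psi_{l+1}f'\rangle\approx\langle W\Psi_nf,\Psi_{l+1}f'\rangle\approx\langle\Psi_nf,Y_{l+1}f'+\Gamma_{l+1}f'\rangle ,
$$

with errors of the form $\epsilon_{n+l+1}$. To the same accuracy, the last expression is $\langle Y_{n-1}f,\Psi_{l+2}f'\rangle$ when $n\ge1$, and $\Gamma_{l+1}\langle f,f'\rangle$ when $n=0$. Iterating proves Eq. (E3). ∎

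## Appendix F: Proof of Proposition 7

We keep the notation of App. E. The proof tests Eq. (5) against a function adapted to each neuron's crossing.

### 1. Preliminary bounds

By Markov's inequality, the event $\int_I\dot x^2>\delta^2/128$ has probability at most $Cd$. Let $B$ be the event that $I$ contains a crossing and $\int_I\dot x^2\le\delta^2/128$. It suffices to bound $\varpi=\mathbb P(B)$.

A crossing forces $\int_I\dot x^2\ge\delta^2/(4\tau)$, so

$$
\varpi\le C\tau d. \tag{F1}
$$

Fix a small constant $c_1$. If $c_1\tau<\log(2\chi)$, Eq. (F1) already proves the Proposition. Otherwise, let $L_0$ be the largest power of two not exceeding $c_1\tau/\log(2\chi)$.

Recall that $\tau=c_0^{-1}\log(1/d)$. Choosing $c_1$ small, and then $d_0$ small, ensures that

$$
(C\chi)^{4L_0}\,\tau^{10}\,(\tau d)^{1/8}\le d^{1/10},\qquad 4L_0\ell\le\tau. \tag{F2}
$$

The first inequality controls all errors from Lemma 8 below.

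The second inequality and Lemma 4 give $\sum_{n\le2L_0}r_n(a_-,g+kq_-)\le2/\hat q$. Both $\mathbb E|a-a_-|$ and $|q(t_0)-q_-|$ are at most $C\sqrt{\tau d}$. Equations (11) and (F2) therefore imply

$$
\sum_{n\le2L_0}\Gamma_n\le C. \tag{F3}
$$

### 2. Test functions

On $B$, select the crossing that ends first and, among those, the shortest. This choice is measurable and invariant under $x\mapsto-x$. Its length is at least $32$, and $x$ varies by at most $\delta/8$ over any time span of length $2$.

Shorten the crossing to an integer length. Partition it into consecutive pieces with the following properties:

- all lengths are powers of two, and the first and last equal one;
- neighboring lengths differ by a factor of at most two;
- no length occurs more than three times.

To do so, take the longest sequence $1,2,\dots,2^{j-1},2^{j-1},\dots,2,1$ that fits. Insert each binary digit of the remainder next to an equal piece, or in the middle if it equals $2^j$.

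The time averages of $x$ on the first and last pieces differ by at least $\delta/4$. Let $E$ be the union of two neighboring pieces, and let $\bar x_E$ and $s_E$ be the time average and standard deviation of $x$ on $E$. The averages on the two pieces differ by at most $3s_E$.

Keep either the even-numbered or the odd-numbered unions, and discard those with $s_E=0$. One of the two choices gives disjoint intervals with

$$
\sum_Es_E\ge\delta/24. \tag{F4}
$$

For each power of two $L$, at most three of them have length in $[L,2L)$.

Assign to $E$ the *level* $L$ equal to the largest power of two not exceeding $\min(|E|,L_0)$. On $B$, define

$$
f_L(t)=\sum_{E\text{ of level }L}1_E(t)\,\frac{x_t-\bar x_E}{|E|\,s_E},\qquad F_L(t)=\int_{t_0}^tf_L(s)\,ds .
$$

Set both to zero outside $B$. These variables belong to $\mathcal H$. At each time, the $f_L$ of different levels have disjoint supports, and so do the $F_L$. Moreover $|F_L|\le1$, and $F_L$ vanishes outside the intervals of level $L$. Thus $F_L(t_1)=0$ and

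$$
\int_I\|f_L\|^2\le\frac{C\varpi}L,\qquad \int_I\|F_L\|^2\le C\varpi L\,\frac{\tau}{L_0}. \tag{F5}
$$

Put $\Gamma^{(L)}=\sum_{n<L}(1-n/L)\Gamma_n\ge g+k\hat q$. By the choice of $\delta$, the function $\Gamma^{(L)}\phi(x)-x$ has slope at least $c$ on $[-\delta,\delta]$. Its time covariance with $x$ on $E$ is therefore at least $cs_E^2$. Equation (F4) gives

$$
\sum_L\int_I\big\langle f_L(t),\Gamma^{(L)}\phi_t-x_t\big\rangle\,dt\ge c\varpi. \tag{F6}
$$

### 3. Bound by the dissipation

Write $\Delta x=x_t-x_{t_0}$, and similarly for other quantities. On $I$, the increments $\|\Delta x\|$, $\|\Delta\phi\|$, $|\Delta m|$ and $|\Delta q|$ are at most $C\sqrt{\tau d}$. Equation (5) gives

$$
\Delta x-W\Delta\phi=\Delta\Lambda+h\,\Delta m\,\xi+k\,\Delta q\,\phi_t .
$$

Pair this with $\Psi_nf$, where $n<L_0$ and $f$ vanishes outside $B$. Equation (E1) controls the last two terms, and Eq. (E2) evaluates the term containing $W$.

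Since $|\Delta\phi-a\Delta x|\le C|\Delta x|^{3/2}$, Hölder's inequality gives

$$
|\langle Y_nf,\Delta\phi\rangle-\langle\Psi_{n+1}f,\Delta x\rangle|\le C^{n+1}(\tau d)^{3/4}\|f\| .
$$

Collecting terms,

$$
\langle\Psi_nf-\Psi_{n+1}f,\Delta x\rangle-\Gamma_n\langle f,\Delta\phi\rangle=\langle\Psi_nf,\Delta\Lambda\rangle+O\big((C\chi)^{n+1}(\tau d)^{5/8}\|f\|\big).
$$

Multiply by $1-n/L$ and sum over $n<L$. With

$$
S_L=\frac1L\sum_{n=1}^L\Psi_n,\qquad T_L=\sum_{n=0}^{L-1}\Big(1-\frac nL\Big)\Psi_n,
$$

Eq. (F2) gives

$$
\langle f,\Delta x-\Gamma^{(L)}\Delta\phi\rangle=\langle S_Lf,\Delta x\rangle+\langle T_Lf,\Delta\Lambda\rangle+O(d^{3/5}\|f\|).
$$

Now take $f=f_L(t)$, integrate over $I$ and sum over $L$. The values at $t_0$ drop out, because $\int_If_L=0$. Integration by parts in time gives

$$
\int_I\langle S_Lf_L,x_t\rangle\,dt=-\int_I\langle S_LF_L,\dot x_t\rangle\,dt .
$$

By Eq. (F5), the integrated error is at most $Cd^{3/5}\sqrt{\tau\varpi}\le C\sqrt{d\varpi}$. Equation (F6) and the Cauchy–Schwarz inequality yield

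$$
c\varpi\le C\sqrt d\,\bigg[\Big(\int_I\Big\|\sum_LS_LF_L\Big\|^2\Big)^{1/2}+\Big(\int_I\Big\|\sum_LT_Lf_L\Big\|^2\Big)^{1/2}+\sqrt\varpi\bigg]. \tag{F7}
$$

To estimate these norms, separate the term $\Psi_0$, write $\Psi_{n+1}=aY_n$, use $a^2\le\gamma a$, and expand with Eq. (E3). The main terms between different levels vanish, since their supports are disjoint. By Eq. (F2), the errors total at most $L_0^{-2}\sum_L\|f_L\|^2$, and likewise for the $F_L$.

Define

$$
\kappa_L=\frac1L\Big(1+\sum_{i\le2L}i\,\Gamma_i\Big).
$$

At most $i$ pairs $(n,l)$ satisfy $n+l+1=i$. At each time we therefore have

$$
\Big\|\sum_LT_Lf_L\Big\|^2\le C\sum_LL\kappa_L\|f_L\|^2,\qquad \Big\|\sum_LS_LF_L\Big\|^2\le C\sum_L\frac{\kappa_L}L\|F_L\|^2 .
$$

The levels are powers of two, so Eq. (F3) gives

$$
\sum_L\kappa_L\le2+4\sum_{i\le2L_0}\Gamma_i\le C .
$$

Inserting these bounds and Eq. (F5) into Eq. (F7), we find $c\varpi\le C\sqrt{d\,\varpi\,\tau/L_0}$. Hence

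$$
\varpi\le C\,d\,\frac{\tau}{L_0}\le C\,d\log(2\chi),
$$

which proves Proposition 7. ∎
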